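\documentclass[11pt,twoside]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title[Common solutions with outliers]{THE COMPLEXITY OF COMMON SOLUTIONS TO PSEUDOMONOTONE EQUILIBRIUM PROBLEMS WITH MANY OUTLIERS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ equilibrium problems in a real Hilbert space of dimension $d\le\infty$. All but $k$ unknown problems are pseudomonotone, satisfy a Lipschitz-type condition, and share a solution within distance $R$ of the starting point. The task is to make the residual at most $\eps\le R$ in all but $\rho k$ problems. For $\rho\ge2$ we prove that the number of convex programs needed is
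$$
\exp\big(\Theta(k\log(1+D/k))\big),\qquad D=\min\big\{R^2/(\rho\eps)^2,\ d/\rho\big\},
$$
up to a factor polynomial in $N$ and $R/\eps$. The lower bound requires $N\ge\rho k(34+\sqrt{D/k})$ and holds for all randomized algorithms, already for convex feasibility. The upper bound is attained deterministically, and its dimension-free part is also attained by a simple randomized extragradient-cutting algorithm. For $d=\infty$, $\eps\le R/8$ and the same condition on $N$, we also find the order of the exponent when $1\le\rho<2$.\\
\textbf{Keywords:} Equilibrium problem, common solution, outliers, extragradient method, oracle complexity.\\
\textbf{MSC(2020):} Primary: 90C33; Secondary: 90C60, 68Q25, 65K10.
\end{abstract}

\maketitle

\section{\bf Introduction}\label{intro}

Let $H$ be a real Hilbert space of dimension $d\le\infty$. For $i=1,\ldots,N$, take a nonempty closed convex set $K_i\subset H$ and a bifunction $f_i:H\times H\to\mathbb R$. The $i$-th equilibrium problem asks for a point $x^*\in K_i$ with
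\begin{equation}\label{eq:EP}
f_i(x^*,y)\ge0,\quad\forall y\in K_i .
\end{equation}
We write $EP(f_i)$ for the set of such points. Finding a point of $\bigcap_iEP(f_i)$ is the problem of common solutions to equilibrium problems (CSEP). The choice $f_i=0$ gives the convex feasibility problem (CFP). The choice $f_i(x,y)=\ip{A_ix}{y-x}$ gives systems of variational inequalities, and common fixed point problems among them. Censor, Gibali, Reich and Sabach \cite{CGRS} solved monotone systems by turning an extragradient step for each problem into a cutting halfspace. Hieu \cite{Hieu} extended this method to pseudomonotone bifunctions, and gave a cyclic version intended for large $N$.

These methods assume that all $N$ problems have a common solution, which is hardest to guarantee when $N$ is large. One faulty problem can produce a cut that removes the solution shared by all the others. We ask how many faulty problems can be tolerated, and at what cost.

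Suppose that all but $k$ unknown problems, the \emph{outliers}, have a common solution within distance $R$ of a given point. We want a point whose residual exceeds $\eps$ in at most $m\ge k$ problems. The cost is the number of strongly convex programs, of the kind used in \cite{Hieu}, that have to be solved. Throughout the paper we put
\begin{equation}\label{eq:par}
\begin{gathered}
\rho=\frac mk,\qquad L=\frac R\eps,\qquad \Lambda(t)=k\log\Big(1+\frac tk\Big),\\
D_1=\frac{L^2}{\rho^2},\qquad D_2=\frac d\rho,\qquad D=\min\{D_1,D_2\}.
\end{gathered}
\end{equation}
Our main result, Theorem \ref{theo.main}, says that for $\rho\ge2$ and $N\ge m(34+\sqrt{D/k})$ the optimal cost is
$$
e^{\Theta(\Lambda(D))},
$$
up to a factor polynomial in $N$ and $L$. When $k\ge D$, the exponent has order $D$, so the number of outliers enters it only through the ratio $\rho$. For example, suppose that $d=\infty$, that $N\ge50L^2$ is polynomial in $L$, and that $99\%$ of the problems must be solved. Then the cost is polynomial if and only if the fraction of outliers is $O(\sqrt{\log L}/L)$.

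Several lines of earlier work are related. Random sampling \cite{FB} and branching over violated constraints \cite{Mat} are classical ways of handling outliers. In our setting, cutting with a random violated problem at each of $O(L^2)$ steps avoids all outliers with probability $e^{-O(L^2/\rho)}$, whereas the optimal exponent has $\rho^2$ in the denominator. Quantile Kaczmarz methods \cite{HNRS,SHR,SR} treat corrupted linear systems under conditioning assumptions, which we do not make.

The closest results concern agnostic learning with a margin, that is, the CFP for explicitly given halfspaces \cite{BDS}. Birnbaum and Shalev-Shwartz \cite{BSS} obtained the exponent $O(L^2/\rho^2)$ with a kernel predictor, which does not correspond to a point of $H$; see also Long and Servedio \cite{LS}. Diakonikolas, Kane and Manurangsi \cite{DKM} produce a point of $H$, with an additional logarithmic factor in the exponent. The lower bounds in \cite{DLS,DKM} concern restricted classes of methods or rest on complexity assumptions. Our upper bound covers nonlinear problems and has no such logarithmic factor, even for halfspaces (Corollary \ref{cor.half}). Our lower bound uses general convex sets and is unconditional. We know of no earlier matching bounds for this trade-off, even for the CFP.

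The first algorithm below excludes problems by means of running scores, as is done for unreliable workers in \cite{AAL}. Our scores are driven by pure Gaussian noise. We show that they would control the outliers if the noise had a small drift towards the solution, and then pay for this drift by a change of measure. Exploiting the chance correlation of a random vector with the solution goes back at least to \cite{LS}, and the entropy accounting is in the spirit of stochastic localization \cite{Eldan}. The deterministic algorithms use weighted majority \cite{LW} and the upper bound theorem of Kalai \cite{Kalai} and Eckhoff \cite{Eck}. The lower bound hides one vertex of a convex body, a device familiar from \cite{Elekes}.

Section \ref{pre} states the assumptions and collects the tools. Section \ref{main} contains the algorithms, their analysis and the lower bounds.

\section{\bf Preliminaries}\label{pre}

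We always assume that $f_i(x,x)=0$ and that $f_i(x,\cdot)$ is convex and subdifferentiable on $H$. Then each program
\begin{equation}\label{eq:call}
\arg\min\Big\{\lambda f_i(v,y)+\tfrac12\|y-x\|^2:\ y\in K_i\Big\},\qquad v,x\in H,\ \lambda>0,
\end{equation}
has a unique solution. Solving one such program is a \emph{call}, and algorithms learn about the problems only through calls. For the CFP, a call returns the metric projection $P_{K_i}x$.

Let $1\le k\le m<N$ be integers, and let $x_0\in H$, $0<\eps\le R$ and $c_1,c_2>0$. These data are known to the algorithm. Let $X$ be the closed ball with centre $x_0$ and radius $R$. A family is \emph{admissible} if there are a set $B^*$ of $k$ indices and a point $x^*\in X$ such that, for every $i\notin B^*$:
\begin{itemize}
\item[(A1).] $f_i(x,y)\ge0$ implies $f_i(y,x)\le0$, for all $x,y\in H$;
\item[(A2).] $f_i(x,y)+f_i(y,z)\ge f_i(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$ for all $x,y,z\in H$;
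\item[(A3).] $x^*\in EP(f_i)$.
\end{itemize}
No weak continuity is required, and nothing more is assumed for $i\in B^*$.

Fix $0<\lambda\le1/(4\max\{c_1,c_2\})$. Let $y_i(x)$ solve \eqref{eq:call} with $v=x$, and let $z_i(x)$ solve it with $v=y_i(x)$. The \emph{residual} $r_i(x)=\|x-y_i(x)\|$ vanishes exactly on $EP(f_i)$. For the CFP it is the distance from $x$ to $K_i$. Put
$$
V(x)=\{i:\ r_i(x)>\eps\},\qquad g_i(x)=\frac{z_i(x)-x}{\|z_i(x)-x\|},\qquad \delta=\frac\eps2,
$$
with $g_i(x)=0$ if $z_i(x)=x$. We call $x$ \emph{acceptable} if $|V(x)|\le m$. The task is to find an acceptable point.

The letters $c,C$ denote positive absolute constants. We shall use the inequalities
\begin{equation}\label{eq:Lambda}
\min\{t,k\}\log2\le\Lambda(t)\le t,\qquad \Lambda(at)\le a\Lambda(t)\quad(a\ge1).
\end{equation}
The first lemma is a form of the standard extragradient estimate \cite{QMH}.

\begin{lemma}\label{lem.cut}
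For an admissible family and every $x\in H$,
\begin{equation}\label{eq:cut}
\ip{g_i(x)}{x^*-x}\ge\delta,\qquad\forall i\in V(x)\setminus B^*.
\end{equation}
\end{lemma}

\begin{proof}
Write $f=f_i$, $y=y_i(x)$ and $z=z_i(x)$. The optimality conditions give
$$
\lambda(f(x,z)-f(x,y))\ge\ip{x-y}{z-y},\qquad
\lambda(f(y,x^*)-f(y,z))\ge\ip{x-z}{x^*-z}.
$$
By (A3) and (A1), $f(y,x^*)\le0$. Hence (A2) yields
$$
\ip{z-x}{x^*-z}\ge\lambda f(y,z)\ge\ip{x-y}{z-y}-\tfrac14\|x-y\|^2-\tfrac14\|y-z\|^2 .
$$
Add $\|z-x\|^2$ and use $2\ip{x-y}{z-y}=\|x-y\|^2+\|z-y\|^2-\|z-x\|^2$. We obtain
$$
\ip{z-x}{x^*-x}\ge\tfrac12\|z-x\|^2+\tfrac14\|x-y\|^2\ge\tfrac12\|z-x\|\,r_i(x).
$$
The middle term is positive, so $z\ne x$, and \eqref{eq:cut} follows.
\end{proof}

We need two standard facts from probability. The data processing inequality for the relative entropy gives, for every event $E$,
\begin{equation}\label{eq:KL}
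\KL(\tP\,\|\,\PP)\ge\tP(E)\log\frac1{\PP(E)}-\log2 .
\end{equation}
If $G$ is a centred Gaussian variable of variance at most $1$, then
\begin{equation}\label{eq:excess}
\mathbb E(G-a)_+\le(1+\max\{-a,0\})\,\PP(G\ge a),\qquad a\in\mathbb R .
\end{equation}
Indeed, the case of variance zero is trivial. Otherwise $\mathbb E[G-a\mid G\ge a]$ is nonincreasing in $a$, $\mathbb E[G\mid G\ge a]$ is nondecreasing in $a$, and both are at most $1$ at $a=0$.

We also need two facts from convex geometry. By the centerpoint theorem \cite{Rado}, for every compactly supported finite measure on $\mathbb R^d$ there is a point such that each closed halfspace containing it carries at least $1/(d+1)$ of the mass. The second fact is the following.

\begin{lemma}\label{lem.helly}
Suppose that every point of $\mathbb R^d$ lies outside more than $s\ge1$ members of a finite family of convex sets. Select each member independently with probability $(d+1)/(s+d+1)$. Then, with probability at least $1/2$, the selected sets have no common point.
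\end{lemma}

\begin{proof}
The theorem of Kalai \cite{Kalai} and Eckhoff \cite{Eck} states that if no $d+r+1$ among $n$ convex sets in $\mathbb R^d$ have a common point, where $0\le r\le n-d-1$, then at most
$$
\sum_{l=0}^d\binom{n-r}{l}\binom{r}{j-l}
$$
subfamilies of size $j$ have one. After adding copies of $\mathbb R^d$ if necessary, we can apply it with $r=n-s-d-1$. The displayed number counts the $j$-subsets that contain at most $d$ elements of a fixed set of size $s+d+1$. So the probability of a common point is at most $\PP(Y\le d)$, where $Y$ is binomial with $s+d+1$ trials and mean $d+1$. An integer mean of a binomial law is also its median \cite{KB}, so $\PP(Y\le d)\le1/2$.
\end{proof}

\section{\bf Main results}\label{main}

We first give the dimension-free algorithms, then the finite-dimensional one, and finally the lower bounds. In the upper bounds the family is always assumed admissible.

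\begin{algorithm}\label{algor1}(The parallel extragradient-cutting algorithm with random exclusion; $m\ge2k$)\\
\textbf{Initialize.} Put
$$
M=\Big\lceil\frac{m-k}2\Big\rceil,\quad T=\lceil224L^2\rceil,\quad
\theta=\min\Big\{1,\frac k{D_1}\Big\},\quad h=2\sqrt{\theta T},\quad \beta=\frac{256h}{\rho\eps T}.
$$
Declare every index active, with score $S_i=0$, and set $n:=0$.\\
\textbf{Step 1.} Compute $y_1(x_n),\ldots,y_N(x_n)$ in parallel. If $x_n$ is acceptable, stop with success.\\
\textbf{Step 2.} If $V(x_n)$ contains fewer than $M$ active indices, stop with failure. Otherwise let $I_n$ consist of the first $M$ of them, and compute $g_n^i=g_i(x_n)$ for $i\in I_n$.\\
\textbf{Step 3.} Put
$$x_{n+1}=P_X\Big(x_n+\frac\delta M\sum_{i\in I_n}g_n^i\Big).$$
\textbf{Step 4.} Draw a standard Gaussian vector $\xi_n$ in $E_n=\operatorname{span}\{g_n^i:i\in I_n\}$, and put
$$
S_i:=S_i+\ip{g_n^i}{\xi_n-\beta(x_n-x_0)}-\beta\delta,\qquad i\in I_n .
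$$
Each index whose score is now at most $-h$ for the first time becomes permanently inactive with probability $\theta$, independently.\\
\textbf{Step 5.} Increase $n$ by one. Stop with failure if $n=T$, and otherwise return to \textbf{Step 1}.
\end{algorithm}

Note that $M\ge m/4$. Also $h\ge1$, since $\theta T\ge224\min\{L^2,k\rho^2\}$.

Let $\PP$ be the law of a run. For the analysis we introduce a second law $\tP$, with expectation $\tE$, which differs from $\PP$ in two respects.
\begin{itemize}
\item[(a)] $\xi_n=\zeta_n+\beta P_{E_n}(x^*-x_0)$, where $\zeta_n$ is standard Gaussian in $E_n$ given the past.
\item[(b)] An index of $B^*$ always becomes inactive when its score is first at most $-h$.
\end{itemize}
Under $\tP$, the score of $i\in I_n$ changes by
\begin{equation}\label{eq:incr}
\ip{g_n^i}{\zeta_n}+\beta e_n^i,\qquad\text{where } e_n^i=\ip{g_n^i}{x^*-x_n}-\delta .
\end{equation}
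Here $g_n^i$ and $e_n^i$ are determined before $\zeta_n$ is drawn. We always have $e_n^i\ge-3R$, and Lemma \ref{lem.cut} gives $e_n^i\ge0$ for $i\notin B^*$. Let $\tau\le T$ be the number of executions of Step 4. We put $e_n^i=0$ if $i\notin I_n$.

The next lemma bounds the total harm that one outlier can do.

\begin{lemma}\label{lem.harm}
For every $i\in B^*$ we have $\tE\sum_{n<\tau}e_n^i\ge-2h/\beta-3R$.
\end{lemma}

\begin{proof}
The Gaussian terms in \eqref{eq:incr} are martingale differences. Hence $\beta\,\tE\sum_{n<\tau}e_n^i$ is the expected final score of $i$. By (b), this score is frozen once it is at most $-h$.

Consider an update from a score $S>-h$, and put $G=-\ip{g_n^i}{\zeta_n}$ and $a=S+h+\beta e_n^i\ge-3\beta R$. The new score is at most $-h$ exactly when $G\ge a$, and it falls below $-h$ by $(G-a)_+$. By \eqref{eq:excess}, the conditional expectation of this amount is at most $1+3\beta R$ times the conditional probability of freezing at this update. Freezing occurs at most once. So the expected final score is at least $-h-1-3\beta R\ge-2h-3\beta R$.
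\end{proof}

\begin{lemma}\label{lem.tilt}
Under $\tP$, Algorithm \ref{algor1} succeeds with probability at least $1/2$.
\end{lemma}

\begin{proof}
Since $x^*\in X$ and $\|g_n^i\|\le1$, Step 3 gives
$$
\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-\delta^2-\frac{2\delta}M\sum_{i\in I_n}e_n^i .
$$
Sum over $n<\tau$, use $e_n^i\ge0$ for $i\notin B^*$, and take expectations. By Lemma \ref{lem.harm} and $2k/(M\delta)\le16/(\rho\eps)$,
$$
\tE\tau\le4L^2+\frac{16}{\rho\eps}\Big(\frac{2h}\beta+3R\Big)
=4L^2+\frac T8+\frac{48L}\rho\le28L^2+\frac T8\le\frac T4 .
$$
Thus failure in Step 5 has probability at most $1/4$.

Now let $i\notin B^*$, and let $\tau_i$ be the number of updates of its score. Since $e_n^i\ge0$, the score can reach $-h$ only if the sum of the Gaussian terms in \eqref{eq:incr} does. By the maximal inequality for martingales, this has probability at most $\tE\tau_i/h^2$. As $\sum_i\tau_i\le MT$, the expected number of indices outside $B^*$ that become inactive is at most $\theta MT/h^2=M/4$.

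Failure in Step 2 requires at least $m+2-M$ inactive indices, because $|V(x_n)|\ge m+1$. At least $m-k+2-M\ge M$ of them lie outside $B^*$. By Markov's inequality this too has probability at most $1/4$.
\end{proof}

\begin{theorem}\label{theo.1}
Let $m\ge2k$. Algorithm \ref{algor1} makes at most $2NT$ calls and succeeds with probability at least $\frac14e^{-C\Lambda(D_1)}$. Repeating it until it succeeds yields an acceptable point of $X$ after an expected number of at most $CNL^2e^{C\Lambda(D_1)}$ calls.
\end{theorem}

\begin{proof}
We use the chain rule for $\KL(\tP\,\|\,\PP)$. Each Gaussian vector contributes at most $\beta^2R^2/2$, and each index of $B^*$ contributes at most $\log(1/\theta)$. Therefore, by \eqref{eq:Lambda},
$$
\KL(\tP\,\|\,\PP)\le\tfrac12T\beta^2R^2+k\log\frac1\theta
=2^{17}\min\{D_1,k\}+k\log\max\Big\{1,\frac{D_1}k\Big\}\le C\Lambda(D_1).
$$
Apply \eqref{eq:KL} to the event of success and use Lemma \ref{lem.tilt}. Success is recognized in Step 1, which gives the last assertion.
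\end{proof}

\begin{corollary}\label{cor.half}
Let $a_1,\ldots,a_N\in\mathbb R^d$ be unit vectors, $0<\gamma\le1$ and $m=\rho k\ge2k$. Suppose that some point of the unit ball satisfies all but $k$ of the inequalities $\ip{a_i}{x}\ge\gamma$. Then a point of the unit ball satisfying all but $m$ of the inequalities $\ip{a_i}{x}\ge\gamma/2$ can be found with an expected number of at most
$$CNd\,\gamma^{-2}e^{C/(\rho\gamma)^2}$$
arithmetic operations and random draws.
\end{corollary}

\begin{proof}
Apply Theorem \ref{theo.1} to the CFP for these halfspaces, with $x_0=0$, $R=1$ and $\eps=\gamma/2$. Drawing $\xi_n$ in all of $\mathbb R^d$ does not change the law of the scores, so one iteration costs $O(Nd)$ operations.
\end{proof}

If only calls are counted, randomness can be removed at a polynomial price.

\begin{theorem}\label{theo.det}
Let $m\ge2k$. There is a deterministic algorithm that finds an acceptable point with at most $(NL)^Ce^{C\Lambda(D_1)}$ calls.
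\end{theorem}

\begin{proof}
The proof of Theorem \ref{theo.1} uses only that $V$ and $g_i$ are fixed functions on $X$ satisfying $\|g_i\|\le1$ and \eqref{eq:cut}. Let $T$ and $p=\frac14e^{-C\Lambda(4D_1)}$ be the horizon and the bound on the success probability for the accuracy $\eps/2$. Put $p'=p/(2TN)$.

For each $k$-set $B$ of indices we keep a point $u_B\in X$ and a weight, initially $x_0$ and $1$. Say that $x$ is \emph{deep for $i$} if, for every $g$ with $\|g\|\le1$, the sets $B$ with
\begin{equation}\label{eq:deep}
i\notin B,\qquad\ip{g}{u_B-x}<\delta/2
\end{equation}
carry at least the fraction $p'$ of the total weight.

We claim that some $x\in X$ is deep for all but at most $m$ indices. Suppose not. For each $x\in X$, let $V'(x)$ be the set of indices for which $x$ is not deep, and choose witnesses $g_i'(x)$ for them. Run Algorithm \ref{algor1}, for the accuracy $\eps/2$, on $V'$ and $g_i'$. It never succeeds. Call $x$ \emph{bad for $B$} if \eqref{eq:deep} holds with $g=g_i'(x)$ for some $i\in V'(x)$. Each $x$ is bad for at most the fraction $Np'$ of the weight.

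Fix $B$ and redefine $V'(x)=\emptyset$ at the points that are bad for $B$. The new data satisfy \eqref{eq:cut} with $u_B$, $B$, $\delta/2$ in place of $x^*$, $B^*$, $\delta$. So the new run succeeds with probability at least $p$. The two runs agree until the first bad point, and hence the original run meets a point that is bad for $B$ in Step 1 with probability at least $p$. Averaging over $B$ gives $p\le TNp'=p/2$. This contradiction proves the claim.

In each round the algorithm takes a point $x$ as in the claim and computes $V(x)$. If $x$ is not acceptable, it is deep for some $i\in V(x)$. Put $g=g_i(x)$. For every $B$ satisfying \eqref{eq:deep}, halve the weight of $B$ and replace $u_B$ by $P_X(u_B+\frac\delta2g)$. The total weight is multiplied by at most $1-p'/2$.

If $B^*$ is updated, then $\ip{g}{x^*-u_{B^*}}\ge\delta/2$ by \eqref{eq:cut}, so $\|u_{B^*}-x^*\|^2$ decreases by at least $\delta^2/4$. This happens at most $16L^2$ times. The total weight therefore stays at least $2^{-16L^2}$, and it starts at most $N^k$. Hence there are at most $1+\frac2{p'}(k\log N+16L^2)$ rounds, each with at most $N+1$ calls.
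\end{proof}

In finite dimensions and at high accuracy, $D_1$ is much larger than $D_2$. The next algorithm is designed for this case.

\begin{algorithm}\label{algor2}(The central extragradient-cutting algorithm; $H=\mathbb R^d$, $m\ge2k$)\\
\textbf{Initialize.} Let $W$ consist of the pairs $(u,B)$ with $\|u-x_0\|\le2R$ and $B$ a $k$-set of indices. Let $\mu$ be the product of Lebesgue measure and counting measure, and put
$$p=\frac12\Big(1+\frac{d+1}{m-k}\Big)^{-k}.$$
\textbf{Step 1.} Let $F_i$ be the set of points $x$ such that every closed halfspace $G\ni x$ satisfies
$$
\mu\{(u,B)\in W:\ u\in G,\ i\notin B\}\ge\frac p{d+1}\,\mu(W).
$$
Choose a point $x$ lying in all but at most $m$ of the sets $F_i$.\\
\textbf{Step 2.} Compute $V(x)$. If $x$ is acceptable, stop.\\
\textbf{Step 3.} Choose $i\in V(x)$ with $x\in F_i$. Delete from $W$ all pairs with $i\notin B$ and $\ip{g_i(x)}{u-x}\le0$. Return to \textbf{Step 1}.
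\end{algorithm}

\begin{theorem}\label{theo.2}
Let $d<\infty$ and $m\ge2k$. Algorithm \ref{algor2} is well defined and finds an acceptable point with at most
$$CNd\,(k\log N+d\log4L)\,e^{4\Lambda(D_2)}$$
calls.
\end{theorem}

\begin{proof}
By \eqref{eq:cut}, the pairs $(u,B^*)$ with $\|u-x^*\|<\delta$ are never deleted. So $\mu(W)$ stays at least $N^{-k}(4L)^{-d}$ times its initial value.

Each $F_i$ is convex, since a halfspace containing a point of a segment contains one of its ends. Suppose that Step 1 cannot be carried out, and put $s=m-k$. Then, for each $k$-set $B$, every point lies outside more than $s$ of the sets $F_i$ with $i\notin B$. Form a random set $J$ by selecting each index independently with probability $(d+1)/(s+d+1)$. It avoids $B$ with probability $2p$, so Lemma \ref{lem.helly} gives
$$
\PP\Big(J\cap B=\emptyset\ \text{ and }\ \bigcap_{i\in J}F_i=\emptyset\Big)\ge p .
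$$
Averaging over $W$, we find a set $J$ such that $\bigcap_{i\in J}F_i=\emptyset$ and the pairs of $W$ with $J\cap B=\emptyset$ have measure at least $p\,\mu(W)$. Restrict $\mu$ to these pairs and take a centerpoint of its $u$-marginal. This point lies in $F_i$ for all $i\in J$, a contradiction.

The index in Step 3 exists because $|V(x)|>m$. Since $x\in F_i$, that step multiplies $\mu(W)$ by at most $1-p/(d+1)$. It is therefore executed at most $\frac{d+1}p(k\log N+d\log4L)$ times. Finally,
$$\log\frac1{2p}\le k\log\Big(1+\frac{4d}m\Big)=\Lambda(4D_2)\le4\Lambda(D_2).\qedhere$$
\end{proof}

We turn to lower bounds, and take $x_0=0$. Let $Q$ be the least number such that some randomized algorithm making at most $Q$ calls returns an acceptable point, with probability at least $1/2$, for every admissible CFP.

Let $b,q$ be positive integers with $bq\le d$. Take orthonormal vectors $v_{ja}\in H$, $1\le j\le b$, $1\le a\le q$, and write $x_{ja}=\ip{x}{v_{ja}}$. Let $\Pi$ be the set of nonnegative $b\times q$ arrays $\pi$ whose rows sum to $1$, and put
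$$
\mathcal E(\pi)=\sum_{j,a}\pi_{ja}\log(q\pi_{ja}).
$$
Applying \eqref{eq:KL} to $\pi/b$ and the uniform law gives, for every nonempty set $E$ of pairs,
\begin{equation}\label{eq:ent}
\mathcal E(\pi)\ge\Big(\sum_{(j,a)\in E}\pi_{ja}\Big)\log\frac{bq}{|E|}-b\log2 .
\end{equation}
For $r,\kappa>0$ and $\alpha\in\{1,\ldots,q\}^b$, define
$$
z_\alpha=r\sum_jv_{j\alpha_j},\qquad
U=\Big\{r\sum_{j,a}\pi_{ja}v_{ja}:\ \pi\in\Pi,\ \mathcal E(\pi)\le\kappa\Big\}.
$$
The set $U$ is nonempty, compact and convex.

\begin{lemma}\label{lem.hide}
Let $r\sqrt b\le R$. Suppose that a list of at most $N-m-1$ halfspaces, with repetitions allowed, has the following properties.
\begin{itemize}
\item[(i)] Every $z_\alpha$ lies in all but at most $k$ of them.
\item[(ii)] Every point within distance $\eps$ of $U$ is at distance greater than $\eps$ from more than $m$ of them.
\end{itemize}
Then $Q+1\ge e^\kappa/2$.
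\end{lemma}

\begin{proof}
Let $\alpha$ be uniformly distributed, and put $U_\alpha=\operatorname{conv}(U\cup\{z_\alpha\})$. Consider the CFP formed by the list, by $m+1$ copies of $U_\alpha$, and by enough copies of $H$. By (i), it is admissible with $x^*=z_\alpha$.

We first show that, for each fixed $x\in H$,
\begin{equation}\label{eq:same}
\PP(P_{U_\alpha}x\ne P_Ux)\le e^{-\kappa}.
\end{equation}
Put $y=P_Ux$ and $A=\{\alpha:\ip{x-y}{z_\alpha-y}>0\}$. For $\alpha\notin A$ we have $P_{U_\alpha}x=y$. Suppose that $|A|\ge e^{-\kappa}q^b$, and let the rows of $\pi$ be the marginals of the uniform law on $A$. Subadditivity of entropy gives $\mathcal E(\pi)\le b\log q-\log|A|\le\kappa$. So the mean $\bar z$ of the points $z_\alpha$, $\alpha\in A$, belongs to $U$. But $\ip{x-y}{\bar z-y}>0$, which contradicts $y=P_Ux$. This proves \eqref{eq:same}.

Fix the random choices of the algorithm, and run it for at most $Q$ calls with $U$ in place of $U_\alpha$. The query points and the output of this run do not depend on $\alpha$. By \eqref{eq:same}, outside an event of probability at most $(Q+1)e^{-\kappa}$, the two projections agree at all these points. The true run is then identical, and its output has the same distance from $U_\alpha$ as from $U$. If this distance exceeds $\eps$, the $m+1$ copies of $U_\alpha$ show that the output is not acceptable. Otherwise (ii) shows the same. Averaging over the random choices gives $1/2\le(Q+1)e^{-\kappa}$.
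\end{proof}

\begin{theorem}\label{theo.main}
Let $1\le k\le m<N$, $0<\eps\le R$ and $1\le d\le\infty$, and use the notation \eqref{eq:par}.
\begin{itemize}
\item[(i)] If $m\ge2k$, a deterministic algorithm finds an acceptable point for every admissible family with at most $(NL)^Ce^{C\Lambda(D)}$ calls.
\item[(ii)] If $N\ge m(34+\sqrt{D/k})$, then $Q+1\ge c\,e^{c\Lambda(D)}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) If $D=D_1$, use Theorem \ref{theo.det}. Otherwise $d<L^2$, and Theorem \ref{theo.2} applies.

(ii) If $D<2^{13}$, then $\Lambda(D)<2^{13}$ and the assertion is trivial for small $c$. Otherwise put
\begin{gather*}
b=\min\{k,\lfloor2^{-13}D\rfloor\},\qquad w=\Big\lfloor\frac kb\Big\rfloor,\qquad
q=\Big\lfloor\frac\rho4\sqrt{\frac Db}\Big\rfloor,\\
r=4q\eps,\qquad\kappa=\frac b8\log\frac D{2^{12}b}.
\end{gather*}
Then $k/2\le wb\le k$ and $q\ge\frac\rho8\sqrt{D/b}$. Moreover,
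$$r\sqrt b\le\rho\eps\sqrt{D}\le R,\qquad bq\le\rho D\le d .$$
Our list consists of $w$ copies of each halfspace $\{x:x_{ja}\le0\}$. Its length is at most
$$kq\le\frac m4\sqrt{D/b}\le m\max\{32,\sqrt{D/k}\}\le N-m-1 .$$
Each $z_\alpha$ lies outside exactly $wb\le k$ members, so property (i) of Lemma \ref{lem.hide} holds.

Suppose that property (ii) fails at $x$, and let $\pi$ represent a point of $U$ within distance $\eps$ of $x$. The set $E=\{(j,a):x_{ja}>\eps\}$ has at most $m/w$ elements, so
$$\frac{|E|}{bq}\le\frac{2\rho}q\le16\sqrt{b/D}.$$
Outside $E$ we have $r\pi_{ja}\le2\eps$, that is, $\pi_{ja}\le1/(2q)$. Hence the entries in $E$ sum to at least $b/2$. By \eqref{eq:ent},
$$
\mathcal E(\pi)\ge\frac b2\log\frac{\sqrt{D/b}}{16}-b\log2=2\kappa>\kappa,
$$
a contradiction. Thus $Q+1\ge e^\kappa/2$.

It remains to compare $\kappa$ with $\Lambda(D)$. If $b=k$, then $t=D/k\ge2^{13}$ and $\log(2^{-12}t)\ge\frac1{14}\log(1+t)$, so $\kappa\ge\Lambda(D)/112$. If $b<k$, then $b\ge2^{-14}D$, so $\kappa\ge\frac b8\log2\ge2^{-18}\Lambda(D)$.
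\end{proof}

\begin{corollary}\label{cor.frac}
Let $m=N/100$ and $k=\eta N$ be positive integers, with $\eta\le1/200$.
\begin{itemize}
\item[(i)] Let $d=\infty$ and $L\to\infty$, and let $N\ge50L^2$ be polynomial in $L$. Polynomially many calls in $L$ suffice if and only if $\eta=O(\sqrt{\log L}/L)$.
\item[(ii)] Let $d\to\infty$, $N\ge100d$ and $L^2\ge d/\eta$, and let $N$ and $\log L$ be polynomial in $d$. Polynomially many calls in $d$ suffice if and only if $\eta=O((\log d)/d)$.
\end{itemize}
\end{corollary}

\begin{proof}
We have $D=(100\eta L)^2$ in (i) and $D=100\eta d$ in (ii). In both cases $k\ge D$. Hence $D\log2\le\Lambda(D)\le D$, and the condition on $N$ in Theorem \ref{theo.main}(ii) holds. Combine that bound with Theorems \ref{theo.det} and \ref{theo.2}, respectively.
\end{proof}

\begin{remark}
The lower bound also holds for monotone variational inequalities on the whole space, and so for common fixed points of nonexpansive mappings. Given closed convex sets $C_i$, take $K_i=H$, $f_i(x,y)=\ip{x-P_{C_i}x}{y-x}$ and $c_1=c_2=\lambda=1/2$. Each call can be answered with one projection, and $r_i(x)$ is half the distance from $x$ to $C_i$. Only the constant $c$ changes.
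\end{remark}

As $m$ approaches $k$, a second term appears in the exponent. The last theorem covers the remaining values of $m$ in infinite dimensions. Its upper bound uses only sampling and branching, as in \cite{FB,Mat,DKM}.

\begin{theorem}\label{theo.near}
Let $d=\infty$, $L\ge8$ and $k\le m<2k$. Put $s=m-k$ and
$$\Gamma=D\log\Big(1+\frac k{D+s}\Big).$$
A randomized algorithm finds an acceptable point for every admissible family, with probability at least $1/2$, using at most $(NL)^Ce^{C(\Lambda(D)+\Gamma)}$ calls. If $N\ge m(34+\sqrt{D/k})$, then $Q+1\ge c\,e^{c(\Lambda(D)+\Gamma)}$.
\end{theorem}

\begin{proof}
Here $16\le L^2/4\le D\le L^2$.

\emph{Upper bound.} Put $T=\lceil4L^2\rceil$, so that $D\le T\le20D$. A trial starts at $x_0$, with all indices active, and lasts at most $T+k+1$ rounds. If the current point $x$ is not acceptable, choose an active $i\in V(x)$ uniformly at random, and fail if there is none. With probability $\theta$ make $i$ inactive, and otherwise replace $x$ by $x+\delta g_i(x)$.

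Call a round correct if it deactivates an index of $B^*$ or moves with an index outside $B^*$. By \eqref{eq:cut}, a correct move decreases $\|x-x^*\|^2$ by at least $\delta^2$. While all rounds are correct, there are thus at most $T$ moves and at most $k\le m$ deactivations. So a trial with only correct rounds succeeds.

If $s\le T$, take $\theta=k/(k+T)$. Induction on the remaining numbers of moves and deactivations shows that the success probability $p$ is at least $\theta^k(1-\theta)^T$. If $s>T$, take $\theta=0$. Each round is then correct with conditional probability at least $(s+1)/(m+1)$, so $p\ge(1+k/(s+1))^{-T}$. In both cases
$$
\log\frac1p\le\Lambda(T)+T\log\Big(1+\frac{2k}{T+s}\Big)\le20\Lambda(D)+40\Gamma ,
$$
and $\lceil e^{20\Lambda(D)+40\Gamma}\rceil$ independent trials suffice.

\emph{Lower bound.} Put $t=k/(D+s)$. If $t\le2^{11}$, then $\Gamma\le Dt\le2^{11}\min\{D,k\}\le2^{12}\Lambda(D)$, and Theorem \ref{theo.main}(ii) suffices. Otherwise put
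$$
b=\Big\lfloor\frac D{16}\Big\rfloor,\quad w=\Big\lfloor\frac{2s}b\Big\rfloor+1,\quad
q=\Big\lfloor\frac k{wb}\Big\rfloor+1,\quad r=4\eps,\quad\kappa=\frac\Gamma{512}.
$$
Then $r\sqrt b\le R$, $wb\le2(D+s)\le k$ and $q\ge t/2$. List $w$ copies of each halfspace $\{x:x_{ja}\ge r\}$, and $k-wb(q-1)$ copies of $\{x:x_{11}\le-3\eps\}$. The list has $k+wb\le N-m-1$ members, and each $z_\alpha$ lies outside exactly $k$ of them.

Suppose that property (ii) of Lemma \ref{lem.hide} fails at $x$, and let $\pi$ represent a point of $U$ within distance $\eps$ of $x$. Let $\sigma$ be the number of pairs with $x_{ja}\ge r-\eps$. Since $x_{11}\ge-\eps$, exactly $k+w(b-\sigma)$ members of the list are at distance greater than $\eps$ from $x$. Hence $\sigma\ge b-s/w\ge b/2$. Each of these $\sigma$ pairs has $\pi_{ja}\ge1/2$. Apply \eqref{eq:ent} to $\lceil b/2\rceil$ of them. Using $b\ge D/32$ and $t/32\ge\sqrt{1+t}$, we get
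$$
\mathcal E(\pi)\ge\frac b4\log\frac q{16}\ge\frac b4\log\frac t{32}\ge\frac\Gamma{256}>\kappa,
$$
a contradiction. So $Q+1\ge e^{\Gamma/512}/2$. Together with Theorem \ref{theo.main}(ii), this proves the assertion.
\end{proof}

\begin{remark}
The bounds match up to absolute constants in the exponent, which we have not optimized. Theorems \ref{theo.det} and \ref{theo.2} bound only the number of calls, and the choice of their query points may be expensive. Apart from its calls, Algorithm \ref{algor1} needs only linear algebra and random sampling. We have not determined the exponent for $m<2k$ in finite dimensions.
\end{remark}

\end{document}
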